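# CERTIFIED UNLEARNING CAN REQUIRE NEARLY LINEAR DATA ACCESS DESPITE AN ACCURATE NEWTON STEP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how much retained data a certified unlearning algorithm must read. The recent UNCLE algorithm for logistic regression computes a Newton step from $O(d^2)$ stored numbers, then makes a pass over the data to certify it. We show that this pass cannot in general be avoided. We construct datasets of $n$ samples on which the Newton step is accurate for all but an $n^{-\omega(1)}$ fraction of random requests of expected size $k$. Consider any certified unlearning algorithm that, on every dataset, minimizes the summed training objective to within $k/\mathrm{polylog}\,n$ with small failure probability. If it stores $M$ bits and answers half of these requests by reading at most $r$ samples, then
$$(M+d\kappa)(r+\kappa)=\widetilde\Omega(nd\kappa),\qquad \kappa=\min\{k,d\}.$$
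The bound holds when $k\le n/2$ and $k$, $d$ and $n/d$ are at least polylogarithmic in $n$. It is unconditional and allows randomized, adaptive reads. Thus reading nothing requires $\widetilde\Omega(nd)$ bits, and for $k\ge d$ a Hessian-sized summary requires $\widetilde\Omega(n)$ reads.

## 1 INTRODUCTION

Machine unlearning (Cao & Yang, 2015; Ginart et al., 2019) aims to remove training samples from a model at less than the cost of retraining. For convex models, the standard method is to take a Newton step, bound its error, and hide that error with noise (Guo et al., 2020; Sekhari et al., 2021).

The difficult part is the bound. Guo et al. (2020) compute theirs without reading the retained samples, but it needs strong regularization. UNCLE (Anonymous, 2027) tolerates mild regularization, but its certificate reads every retained sample on every request. Its authors list this as a limitation. Since the Newton step itself reads nothing and is often very accurate (Rubinstein & Hopkins, 2026), we ask:

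> *If the Newton step is accurate on almost every request, can most requests be certified without a pass over the data?*

We show that the answer is no in general, unless the algorithm stores much more than a Hessian. The lower bound places no restriction on the update, the certificate or the noise.

### 1.1 Formal Definition

We absorb each label into the sign of its feature vector $z_i$ and fix the regularization coefficient at $1$. For a dataset $S$, a request $T\subseteq S$ and the retained set $R=S\setminus T$, let
$$L_R(\theta)=\sum_{i\in R}\phi(\langle z_i,\theta\rangle)+\tfrac12\|\theta\|^2,\qquad \phi(y)=\ln(1+e^{-y}),\qquad \mathrm{exc}_R(\theta)=L_R(\theta)-\min L_R .$$

The learner $\mathcal A$ outputs a *summary* of $M$ bits, which includes the trained model. The unlearner $\mathcal U$ receives the summary and the deleted samples with their indices. It may then *read* retained samples by index, adaptively. Computation and shared randomness are free. A *random request* deletes each sample independently with probability $k/n$.

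**Definition 1.** The pair $(\mathcal A,\mathcal U)$ is *$(\varepsilon,\delta)$-certified* if, for all $S$ and $T$, the outputs $\mathcal U(\mathcal A(S),T)$ and $\mathcal U(\mathcal A(R),\emptyset)$ are $(\varepsilon,\delta)$-indistinguishable. It is *$(\alpha,\gamma)$-accurate* if, for every dataset $R$, the second output has $\mathrm{exc}_R\le\alpha$ with probability at least $1-\gamma$.

The first condition is the one UNCLE satisfies. The second asks that the learner approximately solve logistic regression, which excludes constant outputs.

### 1.2 Approximating Versus Certifying

Together, the two conditions give
$$\Pr\big[\mathrm{exc}_R(\mathcal U(\mathcal A(S),T))>\alpha\big]\le e^\varepsilon\gamma+\delta\qquad\text{for every }S\text{ and }T. \tag{1}$$
An approximation may fail on rare requests. A certified algorithm may be slow on those requests, but by (1) it must be correct on them. We show that the cost of noticing the rare requests falls on the typical ones.

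### 1.3 Our Contributions

Throughout, $n\to\infty$ and $\ell=\ln n$. The other parameters may depend on $n$, and tildes hide powers of $\ell$.

**Theorem 1.1.** *Let $\ell^{22}\le d\le n/\ell^{22}$, $k\le n/2$, $1\le\alpha\le k/\ell^{22}$ and $\kappa=\min\{k,d\}$. There is a distribution over datasets $S$ of $n$ samples in $\mathbb R^{d+1}$, with entries of magnitude at most $2\alpha\ell^2$, such that the following hold for a random request $T$.*

*(a) For every $S$ in the support, the Newton step has excess $o(\alpha)$ with probability $1-n^{-\omega(1)}$.*

*(b) Let $(\mathcal A,\mathcal U)$ be $(\varepsilon,\delta)$-certified and $(\alpha,\gamma)$-accurate, with an $M$-bit summary. If*
$$(M+d\kappa)(r+\kappa)\le nd\kappa/\ell^{22},\tag{2}$$
*then $\Pr[\mathcal U\text{ reads at most }r\text{ samples}]\le 2(e^\varepsilon\gamma+\delta)+o(1)$.*

*(c) Suppose also that $\alpha=1$ and $k\le n/(\ell^4\sqrt d)$, and fix $\varepsilon\in(0,1]$ and $\delta\in(0,1)$. With suitable hyperparameters, UNCLE is $(1,o(1))$-accurate and retrains with probability $n^{-\omega(1)}$.*

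**The two ends of the tradeoff.** Suppose $e^\varepsilon\gamma+\delta\le1/5$ and $n/d$ exceeds a sufficiently large power of $\ell$.

- To answer half of the requests without reading anything, an algorithm needs $\widetilde\Omega(nd)$ bits, even for polylogarithmic $k$. Our datasets have descriptions of $O(nd)$ bits, so this is nearly tight.
- With $\widetilde O(d^2)$ bits, most requests need $\widetilde\Omega(n\min\{1,k/d\})$ reads. For $k\ge d$, in the range of part (c), UNCLE's pass is therefore optimal up to logarithms, on datasets where its certificate succeeds.

The accuracy requirement can be loose. Once $k\ge d\ell^{22}$, part (b) allows a mean excess loss of $d/n$, the usual scale of statistical error. For $k=\Theta(n)$ it allows $1/\mathrm{polylog}\,n$.

**Avoiding a hidden row.** Part (b) rests on a data structure lower bound. Let $X\in\{\pm1\}^{n\times d}$ be uniform, with rows $x_j$ and $d\le n$. A query $\sigma\in\{0,\pm1\}^d$ is drawn in one of two ways.

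- *Null:* $\sigma$ is independent of $X$. Its coordinates are independent and take each of the values $\pm1$ with probability $\pi/2$.
- *Planted:* a row $j$ and a sign $\varsigma$ are drawn uniformly. The null law is reweighted by $\Pi_{\varsigma\rho}(x_j,\sigma)$, where $\Pi_\rho(x,\sigma)=\prod_i(1+\rho x_i\sigma_i)$.

A *scheme* uses shared coins $\omega$, stores $M$ bits about $X$, and adaptively reads at most $r$ rows. It returns either $\bot$ or a unit vector $\psi$ with $\rho\langle\sigma,\psi\rangle\ge2t$.

**Theorem 1.2.** *Suppose $t\to\infty$, $\rho>0$, and some integer $m\ge1$ satisfies $m+r=o(n)$ and $\rho^2(1+mr/n+\pi M/m)=o(1)$. Then every scheme satisfies*
$$\Pr_{\rm planted}\big[\psi\ne\bot,\ |\langle x_j,\psi\rangle|\ge t\big]\ \ge\ \Pr_{\rm null}[\psi\neq\bot]-o(1).$$

So a scheme can neither abstain selectively on planted queries nor steer its answer away from the planted row. The second point is what lets us handle algorithms with no explicit certificate.

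### 1.4 Related Work

Ghazi et al. (2023) and Cherapanamjeri et al. (2025) study the space needed to unlearn hypothesis classes. Radić et al. (2026) lower bound memorization under Rényi unlearning. In these works the unlearner cannot read the retained data.

The closest construction is that of Cheng et al. (2026). They prove $\Omega(k)$ excess loss for a small ReLU network when the unlearner sees the model, the Hessian, the deleted samples and a fixed subset of retained samples. Like us, they use samples that are inactive at the original optimum. Their summary is prescribed, and their request is one on which the Newton step fails. We allow arbitrary summaries and adaptive reads, and we charge for random requests on which the step succeeds.

Our access model is that of systematic data structures. Chakraborty et al. (2018) prove tradeoffs of a similar shape for exact matrix-vector multiplication. There the answer carries information about the matrix, whereas our typical answer is independent of it. Hiding a random set of unread rows is a form of cell sampling (Panigrahy et al., 2010; Larsen, 2012).

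Reverse hypercontractivity (Mossel et al., 2006) loses a term linear in $\rho$, and we need a quadratic one. Obtaining this by combining the correlations $\pm\rho$ is an idea of Chakrabarti & Regev (2012), and Nakamura & Tsuji (2024) give a sharp Gaussian form. Our Lemma B.1 is a discrete version that also tracks the scheme's output. Its proof draws on martingale couplings (Courtade et al., 2024) and strong data processing (Hadar et al., 2019).

## 2 THE HARD DATASETS

Set $p=k/n$ and
$$N=\Big\lfloor\min\Big\{\frac nk,\frac n{d\ell^4}\Big\}\Big\rfloor,\quad K=Npd,\quad \eta^2=\frac{\alpha\ell}{K},\quad \mu=\ell^2(1+\eta^2),\quad \Gamma=\alpha\ell^2,\quad \zeta=\frac{\sqrt\alpha}{\ell^2}.$$
The hypotheses of Theorem 1.1 give
$$\frac{\ell^{18}}2\le\frac{\kappa}{2\ell^4}\le K\le\min\Big\{d,\frac k{\ell^4}\Big\},\qquad Nd\mu=\frac nk\,\ell^2(K+\alpha\ell)=o(n).\tag{3}$$

Write $\theta=(b,u)\in\mathbb R\times\mathbb R^d$. There are three kinds of samples.

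- **Guards.** For each of $\lfloor n/4\rfloor$ independent uniform vectors $x_j\in\{\pm1\}^d$, include the pair $(\Gamma,\pm\zeta x_j)$.
- **Steering samples.** For each $a\in[d]$, include $N$ copies of each of $(-\mu,\pm\eta e_a)$.
- **Anchors.** Of the remaining $(1/2-o(1))n$ samples, two thirds (rounded) equal $(1,0)$ and the rest equal $(-1,0)$.

The anchors hold $b$ near $\ln2$. This puts the steering samples on the linear part of the loss and the guards on its flat part. A deletion moves $u$ in a random direction. The Newton step predicts that move unless it happens to align with a guard.

To make this precise, let $c_a$ be the number of retained copies of $(-\mu,\eta e_a)$ minus the number of retained copies of $(-\mu,-\eta e_a)$. Put $h=\eta c$ and $\sigma=\mathrm{sign}(c)$. Let $A_\pm$ count the retained anchors of each sign, and let $N_R$ count the retained steering samples. The identity $\phi(y)=-y+\phi(-y)$ gives
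$$L_R(b,u)=F_R(b)+\tfrac12\|u-h\|^2-\tfrac12\|h\|^2+E_R(b,u),\tag{4}$$
$$F_R(b)=A_+\phi(b)+A_-\phi(-b)+\mu N_Rb+\tfrac12b^2 .$$
The remainder $E_R\ge0$ has a term $\phi(\mu b\mp\eta u_a)$ for each retained steering sample and a term $\phi(\Gamma b\pm\zeta\langle x_j,u\rangle)$ for each retained guard. Only $E_R$ depends on the vectors $x_j$.

## 3 DISCUSSION AND LIMITATIONS

**Summary of Our Contributions.** On our datasets, approximating a typical deletion takes a Hessian and no reads. Certifying it takes either many reads or a much larger summary.

**Future Work.** We do not know whether (2) is tight between its endpoints. Nor do we know whether a Hessian-sized summary forces $\widetilde\Omega(n)$ reads when $k\ll d$.

**Limitations.** Our datasets are constructed, and accuracy refers to the training objective. Algorithms that promise only small test loss, or accuracy only on well-behaved data, are not covered. The bound also does not exclude a fast index of $\widetilde\Omega(nd)$ bits. Certification enters the proof only through (1). UNCLE is analyzed in exact arithmetic with $O(d^2)$ stored numbers, its per-sample bounds being recomputable during the pass, so comparing it with (2) presumes polylogarithmic precision. Our logarithmic factors are too large to give useful numbers at benchmark sizes.

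## A PROOF OF THEOREM 1.1(a) AND (b)

Section A.1 describes typical requests and proves (a). Section A.2 derives (b) from Theorem 1.2. We take $n$ sufficiently large and call a quantity *negligible* if it is $n^{-\omega(1)}$.

### A.1 Typical Requests

Call $(b,u)$ *quiet* if $b\in[1/2,1]$, $\eta\|u\|_\infty\le\mu/4$, and $\zeta|\langle x_j,u\rangle|\le\Gamma/4$ for all $j$. At a quiet point, every argument of $\phi$ in $E_R$ is at least $\ell^2/4$. Hence $E_R$, its gradient and its Hessian are negligible there.

Suppose $A_\pm=\Theta(n)$ and $A_+/A_-=2+o(1)$. By (3), $F_R$ is minimized at some $b_R=\ln2+o(1)$. On $[0,2]$ it satisfies $F_R''=\Theta(n)$ and $F_R'''=O(n)$. This applies in particular to $R=S$.

Since $L_S$ is even in $u$, its minimizer is $\theta_0=(b_0,0)$. Here $b_0=\ln2+o(1)$ does not depend on the $x_j$, and $F_S'(b_0)$ is negligible.

Call a request *regular* if it meets the following conditions, none of which involves the $x_j$.

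1. $\|c\|_\infty\le\ell$, $\|c\|^2\le4K$, and $c$ has at least $K/16$ nonzero entries.
2. $A_\pm$ are within $n^{2/3}$ of their means, and at least $n'=\lfloor n/20\rfloor$ guard pairs are *intact*, meaning that both members are retained.
3. $|F_R'(b_0)|\le3\ell\sqrt k+\alpha$.

Call it *typical* if, in addition, $|\langle x_j,h\rangle|\le\ell\|h\|$ for all $j$. Every regular request satisfies
$$\sqrt{\alpha\ell}/4\le\|h\|\le2\sqrt{\alpha\ell}.\tag{5}$$

**Lemma A.1.** *For every choice of the $x_j$, a random request is typical except with negligible probability. Moreover, $\pi:=\Pr[c_a\ne0]$ lies in $[K/(8d),\,2K/d]$.*

*Proof.* The $c_a$ are independent and symmetric. Since $Np=K/d\le1$ and $1-p\ge4^{-p}$,
$$2Np\ge\pi\ge2Np(1-p)^{2N}\ge Np/8 .$$

At most two steering samples per coordinate are deleted in expectation, so $\Pr[|c_a|>\ell]\le(2e/\ell)^\ell$. The sum $\sum_a\min\{c_a^2,\ell^2\}$ has mean at most $2K$. Chernoff bounds for this sum and for the support size give condition 1. Condition 2 follows from Hoeffding's inequality, since a pair is intact with probability at least $1/4$.

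For condition 3, the difference $F_S'(b_0)-F_R'(b_0)$ is a sum over deleted samples. An anchor contributes at most $1$ in magnitude, and a steering sample contributes $\mu$. The mean is $p(F_S'(b_0)-b_0)=O(1)$. By Bernstein's inequality, except with probability $e^{-\Omega(\ell^2)}$ the deviation is at most
$$\ell\sqrt k+\mu\ell\sqrt K\le2\ell\sqrt k+o(\alpha).$$

Finally, condition on the magnitudes $|c_a|$. Hoeffding's inequality gives $\Pr[|\langle x_j,h\rangle|>\ell\|h\|]\le2e^{-\ell^2/2}$ for each $j$. □

*Proof of Theorem 1.1(a).* Take a typical request and put $\vartheta=(\ell\sqrt k+\alpha)/n=o(1)$. Since $\theta_0$ is quiet, (4) shows that the Newton step $\hat\theta=\theta_0-\nabla^2L_R(\theta_0)^{-1}\nabla L_R(\theta_0)$ is negligibly far from $(\hat b,h)$, where
$$\hat b=b_0-F_R'(b_0)/F_R''(b_0)=b_0+O(\vartheta),\qquad F_R'(\hat b)=O(n\vartheta^2).\tag{6}$$
We also have
$$\eta\|h\|_\infty\le\eta^2\ell\le\mu/\ell,\qquad \zeta|\langle x_j,h\rangle|\le2\alpha/\sqrt\ell .\tag{7}$$
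So $\hat\theta$ is quiet. Because $E_R\ge0$, its excess is at most $F_R(\hat b)-F_R(b_R)$ plus a negligible term. This is $O(n\vartheta^4)=O(\ell^4/n+\alpha^4/n^3)=o(\alpha)$. □

### A.2 Theorem 1.2 Implies Theorem 1.1(b)

Call $\theta=(b,u)$ *plausible* if $b\le1$ and $\|u-h\|\le2\sqrt\alpha$. This can be checked without reading any guard.

**Lemma A.2.** *(i) For a typical request, every $\theta$ with $\mathrm{exc}_R(\theta)\le\alpha$ is plausible.*

*(ii) For a regular request and a plausible $\theta$, the vector $\psi=u/\|u\|$ satisfies $\langle\sigma,\psi\rangle\ge\sqrt K/50$. If also $|\langle x_j,\psi\rangle|\ge\ell^4$ for an intact pair $j$, then $\mathrm{exc}_R(\theta)>\alpha$.*

*Proof.* (i) By (7), the point $(b_R,h)$ is quiet. Comparing $\theta$ with it in (4) gives
$$F_R(b)-F_R(b_R)+\tfrac12\|u-h\|^2\le\alpha+1\le2\alpha .$$
This bounds $\|u-h\|$. It also excludes $b>1$, where $F_R(b)-F_R(b_R)=\Omega(n)$.

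(ii) By (5), $\sqrt{\alpha\ell}/5\le\|u\|\le(2+o(1))\sqrt{\alpha\ell}$. Since $\|\sigma\|\le2\sqrt K$,
$$\langle\sigma,u\rangle\ge\eta\|c\|_1-4\sqrt{\alpha K}\ge\sqrt{\alpha K}\,(\sqrt\ell/16-4).$$
Dividing by $\|u\|$ proves the first claim.

For the second, one guard of pair $j$ has argument at most $\Gamma-\zeta\|u\|\ell^4\le\alpha\ell^2-\alpha\ell^{5/2}/5$. Using $\phi(y)\ge-y$ in (4), together with (5),
$$L_R(\theta)\ge F_R(b_R)-2\alpha\ell+\alpha\ell^{5/2}/5-\alpha\ell^2 .$$
The point $(b_R,0)$ is quiet, so $\min L_R\le F_R(b_R)+1$. The difference exceeds $\alpha$. □

*Proof of Theorem 1.1(b).* We build a scheme for a matrix $X$ with $n'$ rows. Take $\pi$ from Lemma A.1, $t=\ell^4$ and $\rho=100t/\sqrt K$. The coins $\omega$ specify:

- the randomness of $(\mathcal A,\mathcal U)$;
- which anchors and guards are deleted;
- the vectors of all guard pairs other than the first $n'$ intact ones, which take the rows of $X$;
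- for each $a$, three deletion patterns of its steering samples, drawn conditionally on $\mathrm{sign}(c_a)=-1,0,1$ respectively.

The query coordinate $\sigma_a$ selects one of the three patterns. Thus $(X,\omega)$ determines $S$, and $(\sigma,\omega)$ determines the indices in $T$. Under the null law, $(S,T)$ is distributed as in Theorem 1.1.

The scheme stores $\mathcal A(S)$ and simulates $\mathcal U$. The deleted samples are known without reading $X$, and each read by $\mathcal U$ costs at most one row. The scheme returns $\psi=u/\|u\|$ if $T$ is regular, $\mathcal U$ stops within $r$ reads, and its output is plausible. Otherwise it returns $\bot$. Lemma A.2(ii) gives $\rho\langle\sigma,\psi\rangle\ge2t$, as required.

Let $m=\lceil nK/((r+\kappa)\ell^9)\rceil$. By (2), $r+\kappa\le n/\ell^{22}$, so the number being rounded is at least $1$. Since $K\le\kappa$, we get $m+r=o(n)$ and $mr/n'=O(K/\ell^9)$. By (2) and (3),
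$$\frac{\pi M}m\le\frac{2M(r+\kappa)\ell^9}{nd}\le\frac{2\kappa}{\ell^{13}}\le\frac{4K}{\ell^9}.$$
As $\rho^2=10^4\ell^8/K$, Theorem 1.2 applies.

By (1), Lemma A.1 and Lemma A.2(i),
$$\Pr_{\rm null}[\psi\ne\bot]\ge\Pr[\mathcal U\text{ reads at most }r\text{ samples}]-(e^\varepsilon\gamma+\delta)-o(1).$$
Under the planted law, $(S,T)$ is still independent of the algorithm's randomness. So (1) and Lemma A.2(ii) give
$$\Pr_{\rm planted}[\psi\ne\bot,\ |\langle x_j,\psi\rangle|\ge t]\le e^\varepsilon\gamma+\delta .$$
Substituting both bounds into Theorem 1.2 proves (b). □

## B PROOF OF THEOREM 1.2 VIA A SEQUENTIAL COUPLING

### B.1 Proof Sketch

Take a successful null run and hide $m$ of its unread rows. Given the summary and the other rows, a hidden row is independent of the query, and both have nearly full entropy. We then correlate the two, one coordinate at a time, without changing either marginal. The result imitates the planted law at a cost of order $\rho^2$ times the missing entropy. Finally, we show that the output $\psi$ inherits the correlation.

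Entropies are in nats. For a law $f$ on a cube, $\mathrm{Def}(f)$ is its KL divergence from uniform. We use one standard fact about random matrices (Vershynin, 2018, Theorem 4.4.5): a uniform sign matrix with $d\le n$ has $\mathbb E\|X\|_{\rm op}^2=O(n)$, and $\|X\|_{\rm op}^2=O(n)$ with probability $1-2e^{-n}$.

### B.2 The Coupling

**Lemma B.1.** *Let $f$ be a law on $\{\pm1\}^d$. There are $\chi_1,\dots,\chi_d\in[0,1]$, depending only on $f$, with $\sum_i\chi_i\le2\,\mathrm{Def}(f)$ and the following property.*

*Let $\mathcal I\subseteq[d]$, and let $g$ be a law of $\sigma\in\{\pm1\}^{\mathcal I}$, extended by zeros. Put $\Delta=\mathrm{Def}(g)+\sum_{i\in\mathcal I}\chi_i$. For $|\rho|\le1/8$ there is a coupling $Q_\rho$ of $x\sim f$ and $\sigma\sim g$ such that*
$$\mathbb E_{Q_\rho}\ln\frac{Q_\rho(x,\sigma)}{\Pi_\rho(x,\sigma)f(x)g(\sigma)}\le-\rho\langle\mathbb Ex,\mathbb E\sigma\rangle+4\rho^2\Delta.\tag{8}$$
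*Moreover, for an absolute constant $C$, every unit-vector-valued function $\psi=\psi(\sigma)$ and every $t>0$ satisfy*
$$Q_\rho\big(|\langle x-\rho\sigma,\psi\rangle|>t\big)\le|\rho|\sqrt\Delta+\frac C{t^2}\Big(1+\rho^2\Delta+\mathbb E_{f\otimes g}\langle x,\psi\rangle^2\Big).\tag{9}$$

*Proof.* **The numbers $\chi_i$.** Let $\bar x_i=\mathbb E_f[x_i\mid x_{<i}]$ and $\bar\sigma_i=\mathbb E_g[\sigma_i\mid\sigma_{<i}]$. Let $Y=\bar x+\xi$, where $\xi$ is an independent standard Gaussian vector. Define
$$\chi_i=\ln2-H(x_i\mid x_{<i},Y).$$
Then $I(x_i;Y\mid x_{<i})\le\chi_i$. Pinsker's inequality gives
$$\tfrac12\mathbb E\bar x_i^2\le\ln2-H(x_i\mid x_{<i})\le\chi_i .$$
Comparing the law of $Y$ given $x$ with a standard Gaussian gives $I(x;Y)\le\frac12\mathbb E\|\bar x\|^2\le\mathrm{Def}(f)$. By the chain rule, $\sum_i\chi_i=\mathrm{Def}(f)+I(x;Y)\le2\,\mathrm{Def}(f)$. Applying Pinsker's inequality to $g$ as well,
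$$\mathbb E\sum_{i\in\mathcal I}(\bar x_i^2+\bar\sigma_i^2)\le2\Delta.\tag{10}$$

**The coupling.** Set
$$Q_\rho(x,\sigma)=f(x)g(\sigma)\prod_iq_i,\qquad q_i=1+\rho(x_i-\bar x_i)(\sigma_i-\bar\sigma_i)\in[\tfrac12,\tfrac32].$$
The factor $q_i$ averages to $1$ over $x_i\sim f(\cdot\mid x_{<i})$, and also over $\sigma_i\sim g(\cdot\mid\sigma_{<i})$. Summing out coordinates from last to first shows that the marginals are $f$ and $g$. It also gives these conditional laws:

- given $(\sigma,x_{<i})$, the bit $x_i$ has law $f(x_i\mid x_{<i})q_i$;
- given $(x,\sigma_{<i})$, the coordinate $\sigma_i$ has law $g(\sigma_i\mid\sigma_{<i})q_i$;
- given the *past* $(x_{<i},\sigma_{<i})$, the pair has law $f(x_i\mid x_{<i})g(\sigma_i\mid\sigma_{<i})q_i$.

**A covariance bound.** For any functions $U(x)$ and $V(\sigma)$,
$$|\mathrm{Cov}_{Q_\rho}(U,V)|\le\tfrac{|\rho|}2(\mathrm{Var}\,U+\mathrm{Var}\,V).\tag{11}$$
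To see this, write the Doob increments of $U$ under $f$ as $U_i=a_i(x_i-\bar x_i)$, and those of $V$ under $g$ as $V_i=a_i'(\sigma_i-\bar\sigma_i)$. The coefficients depend only on the past. By the third conditional law, both sequences remain martingale differences for the joint past, and
$$\mathbb E[U_iV_i\mid\text{past}]=\rho\,a_ia_i'\,\mathrm{Var}(x_i\mid\text{past})\,\mathrm{Var}(\sigma_i\mid\text{past}).$$
Both variances are at most $1$, so the magnitude is at most $\frac{|\rho|}2\mathbb E[U_i^2+V_i^2\mid\text{past}]$. Summing over $i$ proves (11).

**Proof of (8).** Put $v_i=1+\rho x_i\sigma_i\ge7/8$. The left side of (8) is $\sum_{i\in\mathcal I}\mathbb E\ln(q_i/v_i)$. Fix the past, and let $\mathbb E_0$ draw $x_i$ and $\sigma_i$ independently from their conditional laws. We have $q_i-v_i=-\rho(\bar x_i\sigma_i+\bar\sigma_ix_i-\bar x_i\bar\sigma_i)$, so
$$\mathbb E_0[q_i-v_i]=-\rho\bar x_i\bar\sigma_i,\qquad\mathbb E_0(q_i-v_i)^2\le\rho^2(\bar x_i^2+\bar\sigma_i^2).$$
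The inequality $\ln y\le y-1$ gives
$$\mathbb E_0\Big[q_i\ln\frac{q_i}{v_i}\Big]\le\mathbb E_0[q_i-v_i]+\mathbb E_0\frac{(q_i-v_i)^2}{v_i}\le-\rho\bar x_i\bar\sigma_i+\tfrac87\rho^2(\bar x_i^2+\bar\sigma_i^2).$$
By (11), $\mathbb E[\bar x_i\bar\sigma_i]$ differs from $\mathbb Ex_i\,\mathbb E\sigma_i$ by at most $\frac{|\rho|}2\mathbb E(\bar x_i^2+\bar\sigma_i^2)$. Summing and using (10) proves (8), since $2(\frac87+\frac12)<4$.

**$Y$ is nearly independent of $\sigma$.** Given $(Y,\sigma_{<i})$, the coordinate $\sigma_i$ has law
$$g(\sigma_i\mid\sigma_{<i})\big(1+\rho y_i(\sigma_i-\bar\sigma_i)\big),\qquad y_i=\mathbb E[x_i-\bar x_i\mid Y,\sigma_{<i}].$$
KL divergence is at most chi-squared divergence, so $I(Y;\sigma_i\mid\sigma_{<i})\le\rho^2\mathbb Ey_i^2$.

The law of $\sigma_{<i}$ given $(x,Y)$ depends only on $x_{<i}$. Conditioning additionally on $x_{<i}$, and using the inequalities of Jensen and Pinsker, therefore gives
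$$\mathbb Ey_i^2\le\mathbb E\big(\mathbb E[x_i\mid Y,x_{<i}]-\bar x_i\big)^2\le2I(x_i;Y\mid x_{<i})\le2\chi_i .$$
Summing over $i\in\mathcal I$ yields $I(Y;\sigma)\le2\rho^2\Delta$. By Pinsker's inequality, the laws of $(Y,\sigma)$ under $Q_\rho$ and under $Q_0=f\otimes g$ are within $|\rho|\sqrt\Delta$ in total variation.

**Proof of (9).** By the first conditional law,
$$\mathbb E[x_i\mid\sigma,x_{<i}]=\bar x_i+\rho(1-\bar x_i^2)(\sigma_i-\bar\sigma_i).$$
Hence $x-\rho\sigma-Y=D-\rho e-\xi$, where
$$D_i=x_i-\mathbb E[x_i\mid\sigma,x_{<i}],\qquad e_i=\bar\sigma_i+\bar x_i^2(\sigma_i-\bar\sigma_i).$$
Given $\sigma$, the $D_i$ are martingale differences of variance at most $1$, so $\mathbb E\langle D,\psi\rangle^2\le1$. The vector $e$ vanishes outside $\mathcal I$, and (10) gives $\mathbb E\|e\|^2\le16\Delta$. Thus
$$\mathbb E_{Q_\rho}\langle x-\rho\sigma-Y,\psi\rangle^2\le6+48\rho^2\Delta.\tag{12}$$
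The case $\rho=0$ implies $\mathbb E_{Q_0}\langle Y,\psi\rangle^2\le12+2\,\mathbb E_{Q_0}\langle x,\psi\rangle^2$.

On the event in (9), either $|\langle x-\rho\sigma-Y,\psi\rangle|>t/2$ or $|\langle Y,\psi\rangle|>t/2$. Bound the first probability by (12) and Markov's inequality. Bound the second under $Q_0$ in the same way, and add the total variation distance $|\rho|\sqrt\Delta$. □

### B.3 Proof of Theorem 1.2

Let $p_\star=\Pr_{\rm null}[\psi\ne\bot]$. By passing to subsequences, we may assume that $p_\star$ is bounded away from $0$. By padding, we may assume that every run reads exactly $r$ distinct rows.

**Hiding rows.** Define a law $\mathsf N$ as follows. Draw $(\omega,X,\sigma)$ from the null law conditioned on $\psi\ne\bot$. Then draw a uniform set $J$ of $m$ unread rows, and a uniform $j\in J$.

Compare this with the *reference law*, in which we do not condition and $J$ is uniform among all sets of $m$ rows. The log-density of $\mathsf N$ with respect to the reference law is at most
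$$\ln\frac{\binom nm}{p_\star\binom{n-r}m}\le\ln\frac1{p_\star}+\frac{2mr}n=:\Xi .$$
So the KL divergence between the two laws is at most $\Xi$.

Let $W$ consist of $\omega$, $J$, $j$, the rows outside $J$, and the summary. Fix a value of $W$. Whether the summary takes that value is a condition on $X_J$ alone. Whether the run with that summary avoids $J$ and succeeds is a condition on $\sigma$ alone, because the run cannot depend on $X_J$ before reading a row of $J$. When both conditions hold, the probability of choosing $(J,j)$ is a constant.

Consequently, under $\mathsf N$ and given $W$, the variables $X_J$ and $\sigma$ are independent, and $\psi$ is a function of $\sigma$.

**The missing entropy.** Let $f$ be the law of $x_j$ given $W$. Let $\mathcal I$ be the support of $\sigma$, and let $g$ be the law of $\sigma$ given $(W,\mathcal I)$. Take $\chi_i$ and $\Delta$ from Lemma B.1. The $\chi_i$ depend only on $W$.

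By the chain rule for KL divergence, $H(X_J\mid\omega,J,X_{J^c})\ge md\ln2-\Xi$. Conditioning on the summary costs at most $M$ more. Since $j$ is uniform in $J$, subadditivity of entropy gives
$$\mathbb E\,\mathrm{Def}(f)\le(\Xi+M)/m .$$

Let $\mathsf K(W)$ be the divergence of the law of $\mathcal I$ given $W$ from its null law. Under the reference law, $\sigma$ is independent of $W$. The chain rule therefore also gives $\mathbb E\,\mathsf K(W)+\mathbb E\,\mathrm{Def}(g)\le\Xi$.

The null law includes each coordinate in $\mathcal I$ independently with probability $\pi$. By the variational formula for KL divergence, and $e^y-1\le2y$ on $[0,1]$,
$$\mathbb E\Big[\sum_{i\in\mathcal I}\chi_i\,\Big|\,W\Big]\le\mathsf K(W)+\sum_i\ln\big(1+\pi(e^{\chi_i}-1)\big)\le\mathsf K(W)+4\pi\,\mathrm{Def}(f).$$
Altogether $\mathbb E\Delta\le\Xi+4\pi(\Xi+M)/m$. The hypothesis of the theorem now gives
$$\rho^2\,\mathbb E\Delta=o(1).\tag{13}$$

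**Planting.** Define a law $\mathsf Q$ by drawing $(W,\mathcal I)$ from $\mathsf N$, an independent uniform sign $\varsigma$, and then $(x_j,\sigma)\sim Q_{\varsigma\rho}$. Let $G$ be the event $|\langle x_j,\psi\rangle|\ge t$.

Under $\mathsf N$, the row $j$ is uniform among the unread rows. Hence
$$\mathbb E_{\mathsf N}\langle x_j,\psi\rangle^2\le\frac{\mathbb E_{\rm null}\|X\|_{\rm op}^2}{p_\star(n-r)}=O(1).$$
Average (9) over $(W,\mathcal I,\varsigma)$ and use (13). With $\mathsf Q$-probability $1-o(1)$, we get $|\langle x_j-\varsigma\rho\sigma,\psi\rangle|\le t$. Since $\rho\langle\sigma,\psi\rangle\ge2t$, it follows that $\mathsf Q(G)=1-o(1)$.

**Returning to the planted law.** Extend $\mathsf N$ by an independent uniform sign $\varsigma$. On the variables $(W,\varsigma,x_j,\sigma)$, define the measure
$$\mathsf P=p_\star(1-r/n)\,\Pi_{\varsigma\rho}(x_j,\sigma)\cdot\mathsf N .$$
For any event $G'$ determined by $(x_j,\psi)$, the definition of $\mathsf N$ gives
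$$\mathsf P(G')=\frac1n\sum_{j=1}^n\mathbb E_{{\rm null},\varsigma}\big[\Pi_{\varsigma\rho}(x_j,\sigma)\mathbf 1\{\psi\ne\bot,\ j\text{ unread},\ G'\}\big]=\Pr_{\rm planted}[\psi\ne\bot,\ j\text{ unread},\ G'].$$
In particular, $\mathsf P$ has total mass at most $1$.

Now average (8) over $(W,\mathcal I,\varsigma)$. The term linear in $\rho$ cancels between the two signs. By (13),
$$\mathbb E_{\mathsf Q}\ln\frac{d\mathsf Q}{d\mathsf P}\le\ln\frac1{p_\star}+o(1).$$
The log-sum inequality bounds the left side from below by
$$\mathsf Q(G)\ln\frac{\mathsf Q(G)}{\mathsf P(G)}+\mathsf Q(G^c)\ln\frac{\mathsf Q(G^c)}{\mathsf P(G^c)}\ge(1-o(1))\ln\frac1{\mathsf P(G)}-o(1).$$
Therefore $\mathsf P(G)\ge p_\star-o(1)$, which proves the theorem. □

## C UNCLE ON THE HARD DATASETS

We first recall the algorithm (Anonymous, 2027, Algorithms 2 and 3), in notation local to this appendix. Let $\mathbf Z$ be the design matrix, $w=\phi''$, $\mathbf H_S=\nabla^2L_S(\theta_0)$ and $\mathbf H_R=\nabla^2L_R(\theta_0)$. The hyperparameters are $s$, $\tau$ and $R_2$. Let $\mathbf D$ be diagonal, with $\mathbf D_{ii}^2$ equal to $s$ times the maximum of $|w'|$ within distance $s$ of $\langle z_i,\theta_0\rangle$. Define
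$$\mathbf Q=\mathbf Z_R^\top\mathbf Z_R+\tau\mathbf I,\qquad\mathbf B=\mathbf Z\mathbf H_S^{-1}\mathbf Z^\top,\qquad q=\|\mathbf H_S^{-1/2}(\mathbf H_S-\mathbf H_R)\mathbf H_S^{-1/2}\|_{\rm op},$$
$$v=\mathbf H_R^{-1}\nabla L_R(\hat\theta),\quad\beta=\|\mathbf D_R\mathbf Z_Rv\|,\quad G_{\rm op}=\frac{\|\mathbf{DBD}\|_{\rm op}}{1-q},\quad R_\infty=s-\|\mathbf Z_R(\hat\theta-\theta_0)\|_\infty .$$
The certificate also uses two numbers satisfying $G_{\rm diag}\le G_{\rm op}$ and $\Lambda\le\sqrt{G_{\rm op}\|\mathbf B\|_{\rm op}/(1-q)}$. It accepts if $q<1$, $G_{\rm op}<1$, and
$$\|\mathbf Q^{1/2}v\|+\frac{\beta\sqrt{(\|\mathbf B\|_{\rm op}/(1-q)+\tau)G_{\rm op}}}{1-G_{\rm op}}<R_2,\qquad\|\mathbf Z_Rv\|_\infty+\frac{\Lambda\beta}{1-G_{\rm op}}<(1-G_{\rm diag})R_\infty.\tag{14}$$
UNCLE retrains if the certificate fails. In either case it adds Gaussian noise with covariance $2\ln(1.25/\delta)\varepsilon^{-2}R_2^2\,\mathbf Q^{-1}$.

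*Proof of Theorem 1.1(c).* Choose $s=1/10$, $\tau=4$ and $R_2=\ell^3k/n$.

**Accuracy.** On an empty request, the output is the minimizer plus noise. Every dataset satisfies $\nabla^2L_R\preceq\mathbf Q/4$ everywhere. The expected excess is therefore $O(dR_2^2)=O(\ell^{-2})$. Markov's inequality gives $(1,o(1))$-accuracy.

**Acceptance.** Assume that the request is typical and that the matrix of the $x_j$ has squared operator norm $O(n)$. Both hold except with negligible probability.

Up to negligible terms, only anchors contribute to $\mathbf H_S-\mathbf H_R$. So $q=p+o(1)\le2/3$. Since $|w'|\le w$, we have $\mathbf D_{ii}^2\le se^sw(\langle z_i,\theta_0\rangle)$. Hence $\mathbf Z^\top\mathbf D^2\mathbf Z\preceq se^s\mathbf H_S$ and $G_{\rm op}\le3se^s<1/3$.

With $\alpha=1$, we have $\vartheta=O(\ell\sqrt k/n)$. By (6) and (7), the Newton step changes each logit by $O(\ell^2\vartheta+\ell^2/K+\ell^{-1/2})=o(1)$. Thus $R_\infty=1/10-o(1)$.

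By (6), $v=(O(\vartheta^2),0)$ up to a negligible vector. Consequently
$$\|\mathbf Z_Rv\|_\infty\le\|\mathbf Q^{1/2}v\|=O(\sqrt n\,\ell^2\vartheta^2),\qquad\beta^2\le v^\top\mathbf H_Sv=O(n\vartheta^4).$$

Finally, $\mathbf H_S\succeq\mathrm{diag}(\Omega(n),\mathbf I)$. The first column of $\mathbf Z$ has squared norm $O(n\ell^4)$, and the remaining columns form a matrix of squared operator norm $O(n)$. So $\|\mathbf B\|_{\rm op}=O(n)$.

Both left sides in (14) are therefore $O(n\vartheta^2)=O(\ell^2k/n)$. This is both $o(R_2)$ and $o(1)$, so the certificate accepts. □
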